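\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}

\begin{document}
\title{Exact Disturbance Rejection Without an Internal Model: Sign-Reversing Reset Control of Minimum-Phase Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines which matched disturbances can be rejected exactly by a finite-gain controller, that is, one for which the state and the control obey an input-to-state estimate with linear gain and exponential forgetting in the disturbances and the measurement noise. For single-input single-output minimum-phase plants of any relative degree, a family of bounded disturbances is rejected by some such controller, however nonlinear, if and only if its members asymptotically satisfy a common inequality that bounds the present value by the energy of the filtered past. Every such family is rejected by a linear output-feedback controller in which a single state is reset to its negative. The loop is quadratically stable for arbitrary reset instants and needs no bound on the disturbance amplitude. Exactness holds without noise and unmatched disturbances, and it uses a dwell time that tends to zero. A fixed dwell time $\tau$ leaves an error $O(\tau)$, with input-to-state gains independent of $\tau$. In particular, one controller tracks all sinusoids in a prescribed band with zero steady-state error. For every other reset coefficient an internal model principle holds: whatever the reset law, bounded solutions can reject only finitely many frequencies.
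\end{abstract}

\section{Introduction}
\label{sec:intro}
A reset controller is a linear controller in which some states are multiplied by a coefficient $\gamma$ whenever a triggering condition is met \cite{Clegg,Banos}. Resets can remove an overshoot that every linear design must have \cite{Beker01}. For exact steady-state rejection, however, reset designs have relied on linear mechanisms: a copy of the disturbance dynamics \cite{Beker04}, as in the internal model principle \cite{FW}, or a feedforward term \cite{NTZ}. Hybrid regulators \cite{MT} and recent reset-based regulators \cite{DataReset} also contain an internal model.

For disturbances without a model, Zhang and Freidovich \cite{ZF} add an integral sliding-mode controller (ISMC) \cite{US} to a reset controller with one reset state and $\gamma\in(-1,1)$, and study input-to-state stability (ISS) of the combination. Their ISMC layer needs the full state and a bound on the disturbance amplitude, and its boundary layer leaves a residual error. Shrinking the boundary layer reduces that error, but the gain from measurement noise to the control then grows without bound.

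Two questions follow. Is the sliding-mode layer needed, or can resets reject unmodeled disturbances by themselves? And which disturbances can \emph{any} controller reject exactly while keeping its gains finite? We answer both for single-input single-output minimum-phase plants and bounded matched disturbances. The contributions are the following.
\begin{itemize}
\item We prove an internal model principle for reset controllers under arbitrary reset laws. With one reset state and $\gamma\neq-1$, bounded solutions can reject only the eigenfrequencies of two fixed matrices (Theorem~\ref{thm:imp}).
\item We prove that a finite-gain controller of any kind can reject exactly only disturbances that satisfy an envelope inequality (Theorem~\ref{thm:nec}).
\item We prove that one reset state with $\gamma=-1$ attains this limit by output feedback, for any relative degree (Theorems~\ref{thm:suf} and~\ref{thm:main}). Exactness is obtained without noise and unmatched disturbances, with a dwell time that tends to zero. It survives small plant perturbations that preserve the relative degree. A fixed dwell time $\tau$ gives an error $O(\tau)$.
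\end{itemize}

Exact rejection under incomplete information is known for nonlinear controllers. Adaptive internal models handle unknown frequencies, with an order that grows with their number \cite{SIM,MarinoTomei}. Closest to this work are sliding-mode controllers whose gain is adapted from the equivalent control \cite{UP,ES,OCH}. In particular, \cite{OCH} assumes a convolution bound on the disturbance of the same kind as our envelope inequality. What is new here, to our knowledge, is that such an inequality is necessary, that a linear flow with one linear reset is enough to exploit it, and that only one reset coefficient can do so. The construction also uses three known ideas. Synchronized sign reversals build up a square wave in piezoelectric damping \cite{Richard}. Switching inside the Youla parameter preserves stability \cite{HM}. Finite differences can replace derivatives in a switching law \cite{Levant}.

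Section~\ref{sec:prel} describes the plant, the controllers and the disturbance classes. Section~\ref{sec:method} contains the results, Section~\ref{sec:case} applies them to the example of \cite{ZF}, and Section~\ref{sec:conc} lists their limitations. The proofs are in the Appendix.

\section{Preliminaries}
\label{sec:prel}
The Laplace variable is $p$. A transfer function applied to a signal has zero initial state, unless it is part of a controller. We write $\|g\|_a=\lim_{T\to\infty}\esssup_{t\ge T}\|g(t)\|$.

\subsection{System Description}
Consider the linear time-invariant (LTI) plant
\begin{equation}
\label{eq:plant}
\dot x=Ax+B(u+d)+w,\qquad y=Cx,\qquad e=-(y+\nu),
\end{equation}
with $x\in\R^n$ and scalar $u$ and $y$. Only $e$ is measured. The matched disturbance $d$ and the unmatched disturbance $w$ are bounded and measurable, and the noise $\nu$ is bounded and continuous. None of the bounds is known. References are treated in Corollary~\ref{cor:track}.

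\begin{assum}
\label{ass:plant}
The triple $(A,B,C)$ is minimal, and $C(pI-A)^{-1}B$ has relative degree $r\ge1$ and no zero on the imaginary axis.
\end{assum}
Assumption~\ref{ass:plant} is in force throughout. The plant is \emph{minimum phase} if all its zeros have negative real part.

A \emph{controller} is a causal map from $e$ to a locally bounded measurable $u$ such that the closed loop has exactly one solution on every interval $[0,t]$, for all $x(0),d,w,\nu$. It may be nonlinear, discontinuous, time-varying or infinite-dimensional.

\begin{defn}
\label{def:fg}
A controller has \emph{finite gain} if there are $c>0$ and $\lambda\in(0,1]$ such that every closed-loop solution satisfies, for almost all $t$,
\begin{equation}
\label{eq:fg}
\|x(t)\|+|u(t)|\le\beta(t)+c\esssup_{0\le\theta\le t}e^{-\lambda(t-\theta)}\bigl(|d(\theta)|+\|w(\theta)\|+|\nu(\theta)|\bigr),
\end{equation}
where $\beta$ is bounded, tends to zero, and may depend on the solution. A controller \emph{rejects $d$ exactly} if $y(t)\to0$ for every $x(0)$ when $w\equiv0$ and $\nu\equiv0$.
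\end{defn}
Every stabilizing LTI controller has finite gain. The next lemma converts a small output into information about the input.

\begin{lem}
\label{lem:weak}
Let $\dot x_j=Ax_j+Bv_j$ on intervals that exhaust $\R$, with $x_j$ and $v_j$ uniformly bounded. If $Cx_j\to0$ locally uniformly, then $v_j\to0$ weakly-$*$ and $x_j\to0$ locally uniformly.
\end{lem}
\begin{proof}See Appendix~\ref{app:weak}.\end{proof}

\subsection{Reset Control System}
A reset controller has the form
\begin{equation}
\label{eq:rc}
\begin{cases}
\dot x_r=A_Rx_r+B_Re, & t\notin\{t_1,t_2,\dots\},\\
x_r(t_j^+)=A_\rho x_r(t_j),\\
u=C_Rx_r+D_Re,
\end{cases}
\end{equation}
with constant matrices and finitely many reset instants $t_j$ in each bounded interval. A \emph{reset law} selects the $t_j$. The usual law resets when a quadratic form in $(x_r,e)$ is nonpositive and a dwell time has elapsed \cite{ZNT}. The controller has \emph{one reset state} if
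\begin{equation}
\label{eq:one}
A_\rho=\diag(\gamma,I).
\end{equation}

\subsection{Disturbance Classes}
Exact rejection depends only on the long-run behavior of $d$. Extend $d$ by zero to $t<0$. A \emph{limit signal} of $d$ is a weak-$*$ limit $\bar d\in L^\infty(\R)$ of shifts $d(\cdot+T_j)$ with $T_j\to\infty$. Its filtered version is $\bar f(t)=\int_{-\infty}^te^{-(t-\theta)}\bar d(\theta)\,d\theta$.

\begin{defn}
\label{def:class}
For $K\ge1$ and $\lambda\in(0,1]$, the class $\E(K,\lambda)$ consists of the bounded measurable $d$ all of whose limit signals satisfy the \emph{envelope inequality}
\begin{equation}
\label{eq:env}
\bar d(t)^2\le K^2\int_{-\infty}^te^{-2\lambda(t-\theta)}\bar f(\theta)^2\,d\theta\quad\text{for almost all }t.
\end{equation}
\end{defn}
The class is invariant under multiplication by constants, so it places no bound on the amplitude.

\begin{lem}
\label{lem:ex}
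Let $\lambda\in(0,1]$ and $K\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Given $N$ and $\Omega$, if $K$ is large enough, then $\E(K,\lambda)$ contains every sum of $N$ sinusoids with frequencies in $[0,\Omega]$. For $N=1$ it suffices that $K^2\ge4\lambda\bigl((1+\lambda)^2+\lambda^2+\Omega^2\bigr)$.
\item If $K^2\ge2\lambda b^2$, then $\E(K,\lambda)$ contains every measurable $d$ with $d_0\le d\le bd_0$ for some constant $d_0>0$.
\item Every bounded measurable periodic signal belongs to $\E(K,\lambda)$ for some $K$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:ex}.\end{proof}

\section{Exact Rejection Analysis of the Reset Control System}
\label{sec:method}
We first show what cannot be rejected, and then construct a controller that rejects everything else.

\subsection{An Internal Model Principle for Reset Controllers}
\begin{assum}
\label{ass:hyp}
The matrix $A_\rho$ has no eigenvalue of modulus one, except possibly a semisimple eigenvalue $1$.
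\end{assum}
Let $\Pi$ be the spectral projection of $A_\rho$ onto $\ker(A_\rho-I)$, and let $A_\Pi$ be the restriction of $\Pi A_R$ to that subspace. For \eqref{eq:one}, Assumption~\ref{ass:hyp} says that $\gamma\ne-1$. If also $\gamma\neq1$, then $A_\Pi$ is $A_R$ with its first row and column deleted.

\begin{thm}
\label{thm:imp}
Consider \eqref{eq:plant} and \eqref{eq:rc} under Assumption~\ref{ass:hyp}, with $w\equiv0$, $\nu\equiv0$ and arbitrary reset instants.
\begin{enumerate}[label=(\roman*)]
\item Suppose that a solution is bounded and $y\to0$, and let $\bar d$ be a limit signal of $d$. Then every open interval contains an open subinterval on which $\bar d(t)=C_Re^{A_Rt}v$ or $\bar d(t)=C_Re^{A_\Pi t}v$ for some vector $v$.
\item Let $d(t)=\cos\omega t$, where $i\omega$ is an eigenvalue of neither $A_R$ nor $A_\Pi$. For every $M$ there is $c>0$, independent of the reset instants, such that $\|x\|_a+\|x_r\|_a\le M$ implies $\|y\|_a\ge c$.
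\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:imp}.\end{proof}

\begin{rem}
\label{rem:dwell}
Under a fixed positive dwell time, only the first case of the proof occurs. Then (i) holds for every $A_\rho$, with $A_R$ alone. Exact rejection without an internal model therefore requires arbitrarily short reset intervals.
\end{rem}

\subsection{The Limit for Finite-Gain Controllers}
\begin{thm}
\label{thm:nec}
For every finite-gain controller there are $K$ and $\lambda$ such that all disturbances that it rejects exactly belong to $\E(K,\lambda)$.
\end{thm}
\begin{proof}See Appendix~\ref{app:nec}.\end{proof}

\begin{rem}
The disturbances of \cite{ZF} are bounded in amplitude and rate. They include a train of equal triangular pulses with growing gaps. One of its limit signals vanishes for $t\le0$ and then rises linearly, which violates \eqref{eq:env} for small $t>0$. No finite-gain controller rejects that whole class exactly.
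\end{rem}

The converse of Theorem~\ref{thm:nec} needs a minimum-phase plant, by Lemma~\ref{lem:ex}(ii) and the following fact.
\begin{prop}
\label{prop:nmp}
If the plant has a zero with positive real part, no controller keeps $x$ and $u$ bounded and rejects exactly all measurable $d$ with $1\le d\le3$.
\end{prop}
\begin{proof}See Appendix~\ref{app:nmp}.\end{proof}

\subsection{The Sign-Reversing Reset Controller}
From now on the plant is minimum phase. Given $K$ and $\lambda$, set
\begin{equation}
\label{eq:par}
a=\lambda/8,\qquad k=64K^2/\lambda^2,\qquad h=\lambda/(8rk).
\end{equation}
Choose $L$ such that $A-LC$ is Hurwitz, and let $N_L(p)=C(pI-A+LC)^{-1}B$. This function has the zeros and the relative degree of the plant, so $H(p)=1/\bigl((p+1)^rN_L(p)\bigr)$ is proper and stable. The linear part of the controller is the disturbance observer
\begin{equation}
\label{eq:dob}
\dot{\hat x}=A\hat x+Bu+L\tilde y,\quad \tilde y=-e-C\hat x,\quad
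\varphi=H(p)\tilde y,\quad \hat f=\Bigl(\frac{p+1}{hp+1}\Bigr)^{r-1}\varphi,
\end{equation}
with stable realizations of the two filters. The only reset state is the scalar $\xi$:
\begin{equation}
\label{eq:layer}
\begin{cases}
\dot\xi=-a\xi+k\hat f,\qquad \xi(t_j^+)=\gamma\,\xi(t_j),\\
\dot z=-z+\xi,\\
u=u_0-\xi.
\end{cases}
\end{equation}
Here $u_0=C_0(p)e$, where $C_0$ is any internally stabilizing LTI controller. Together, \eqref{eq:dob} and \eqref{eq:layer} have the form \eqref{eq:rc}, \eqref{eq:one}. All initial states are arbitrary.

For the reset law, fix
\begin{equation}
\label{eq:gamma}
\tau\in[0,1],\qquad -1\le\gamma\le-e^{-\lambda\tau/8},\qquad \tau_t=\max\{\tau,\,1/(1+t)\}.
\end{equation}
The value $\gamma=-1$ is always allowed, and it is forced when $\tau=0$. With $\varphi(t)=\varphi(0)$ for $t<0$ and with $t_0=0$, put
\begin{align}
\hat s(t)&=\tau_t^{\,1-r}\sum_{i=0}^{r-1}\binom{r-1}{i}\bigl(-e^{-\tau_t}\bigr)^i\varphi(t-i\tau_t)-z(t),\label{eq:shat}\\
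t_{j+1}&=\min\{t\ge t_j+\tau_{t_j}:\ \xi(t)\hat s(t)\le0\}.\label{eq:law}
\end{align}
If the set is empty, there are no further resets. Since $\hat s$ is continuous and $t_{j+1}-t_j\ge1/(1+t_j)$, solutions exist for all $t\ge0$, are unique, and have finitely many resets in bounded intervals. This includes $\tau=0$.

The signals $\hat f$ and $\hat s$ estimate
\begin{equation}
\label{eq:s}
f=\frac{1}{p+1}\,d\quad\text{and}\quad s=f-z,\qquad\text{where}\quad \dot s=-s+d-\xi.
\end{equation}
Thus $s$ is a leaky integral of the uncompensated disturbance. It takes the place of the integral sliding variable of \cite{ZF}.

\begin{rem}
\label{rem:quad}
For $r=1$ we have $\hat s=\varphi-z$, so the condition in \eqref{eq:law} is the usual quadratic one. For $r\ge2$ and $\tau>0$, one may replace \eqref{eq:shat} by $\hat s=\bigl(\frac{p+1}{\tau p+1}\bigr)^{r-1}\varphi-z$. The condition is then quadratic as well, and the added states feed only the reset law. Appendix~\ref{app:suf} proves the error estimate for both choices.
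\end{rem}

\begin{lem}
\label{lem:lyap}
Let $\mathcal A$ and $\mathcal A_\gamma$ be the flow and jump matrices of the closed loop \eqref{eq:plant}, \eqref{eq:dob}, \eqref{eq:layer}. There is $P=P^\top>0$ such that
\[
\mathcal A^\top P+P\mathcal A<0,\qquad \mathcal A_\gamma^\top P\mathcal A_\gamma\le P\quad\text{for all }|\gamma|\le1.
\]
Hence \eqref{eq:fg} holds for the whole closed-loop state, with constants that do not depend on $\gamma$, $\tau$ or the reset instants.
\end{lem}
\begin{proof}See Appendix~\ref{app:lyap}.\end{proof}

\subsection{Convergence to the Sliding Surface}
The resets align the sign of $\xi$ with that of $s$, so $\xi$ acts as a relay of amplitude $|\xi|$. The difficulty is that no reset increases this amplitude, and the flow of $\xi$ is stable.

The following informal calculation shows where the amplitude comes from. Take $\gamma=-1$ and $\hat f=f$. While $s\equiv0$, the local average of $\xi$ equals $d=\dot f+f$. On average, then, $\frac{d}{dt}\xi^2=-2a\xi^2+2kdf$, whose bounded solution is
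\[
\xi(t)^2=kf(t)^2+2k(1-a)\int_{-\infty}^te^{-2a(t-\theta)}f(\theta)^2\,d\theta .
\]
The energy of the reset state thus dominates the right-hand side of \eqref{eq:env}. The next lemma proves convergence from every initial state, without assuming that sliding has begun.

\begin{lem}
\label{lem:key}
Let $d\in\E(K,\lambda)$ and $F=(hp+1)^{1-r}f$. Let $\xi$ and $z$ obey \eqref{eq:layer} and \eqref{eq:law} with the parameters \eqref{eq:par} and \eqref{eq:gamma}, where $\hat f$ and $\hat s$ are any continuous signals with
\[
\|\hat f-F\|_a\le\epsilon,\qquad \|\hat s-s\|_a\le\epsilon .
\]
Then $\|s\|_a\le c_0(\epsilon+\tau\|d\|_a)$, where $c_0$ depends only on $K$ and $\lambda$.
\end{lem}
\begin{proof}See Appendix~\ref{app:key}.\end{proof}

\subsection{Stability and Exact Rejection}
\begin{thm}
\label{thm:suf}
Let the plant be minimum phase. The controller \eqref{eq:par}--\eqref{eq:law} has finite gain, uniformly in $\tau$ and $\gamma$, and the following hold for all initial states.
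\begin{enumerate}[label=(\roman*)]
\item \textit{Exactness:} If $\tau=0$, $d\in\E(K,\lambda)$, $w\equiv0$ and $\nu\equiv0$, then $s\to0$ and $x\to0$.
\item \textit{Fixed dwell time:} If $\tau>0$ and $d=d_1+d_2$ with $d_1\in\E(K,\lambda)$ and $d_2$ bounded, then
\begin{equation}
\label{eq:est}
\|s\|_a+\|x\|_a\le c\Bigl(\tau\|d_1\|_a+\|d_2\|_a+\tau^{1-r}\bigl(\|w\|_a+\|\nu\|_a\bigr)\Bigr),
\end{equation}
where $c$ does not depend on $\tau$, $\gamma$ or the signals.
\item \textit{Robustness:} Finite gain and (i) remain valid, with the same controller, for all plants of relative degree $r$ whose matrices are close enough to $(A,B,C)$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:suf}.\end{proof}

\begin{thm}
\label{thm:main}
Let the plant be minimum phase, and let $\mathcal D$ be any family of bounded measurable disturbances. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
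\item Some finite-gain controller rejects every $d\in\mathcal D$ exactly.
\item $\mathcal D\subseteq\E(K,\lambda)$ for some $K$ and $\lambda$.
\item Some reset controller \eqref{eq:rc} with $A_\rho=\diag(-1,I)$, whose closed loop is quadratically stable for arbitrary reset instants, rejects every $d\in\mathcal D$ exactly under a causal reset law with vanishing dwell time.
\end{enumerate}
If $-1$ is replaced in (c) by any other real number, (b) no longer implies (c).
\end{thm}
\begin{proof}
Theorem~\ref{thm:nec} gives (a)$\Rightarrow$(b). Lemma~\ref{lem:lyap} and Theorem~\ref{thm:suf}(i) give (b)$\Rightarrow$(c). Quadratic stability implies finite gain as in Appendix~\ref{app:lyap}, so (c)$\Rightarrow$(a). Finally, the family $\{\cos\omega t:0\le\omega\le1\}$ satisfies (b) by Lemma~\ref{lem:ex}(i). By Theorem~\ref{thm:imp}(ii), a stable loop with $\gamma\ne-1$ rejects only finitely many of its members.
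\end{proof}

\begin{rem}
The range $\gamma\in(-1,1)$ of \cite{ZF} just misses the decisive value. For $\gamma$ close to $-1$, the choice $\tau=(8/\lambda)\ln(1/|\gamma|)$ in \eqref{eq:est} gives an error $O(1+\gamma)$ on $\E(K,\lambda)$ when $w\equiv0$ and $\nu\equiv0$. So $1+\gamma$ acts as a boundary-layer thickness, except that the gain in \eqref{eq:fg} stays bounded as it shrinks.
\end{rem}

\begin{cor}
\label{cor:track}
Let the plant be minimum phase, let $w\equiv0$, and let the measurement be $e=y_{\rm ref}-y$. Given $N$ and $\Omega$, one controller of Theorem~\ref{thm:suf} with $\tau=0$ achieves $e\to0$ whenever $y_{\rm ref}$ and $d$ are sums of sinusoids with at most $N$ frequencies in total, all in $[0,\Omega]$. Its order does not depend on $N$ or $\Omega$. If a first-order lag is included in the design, then $u$ is continuous and its deviation from the steady-state input tends to zero.
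\end{cor}

The steady-state error thus vanishes on a whole band of frequencies. The sensitivity function of a finite-dimensional LTI loop has only finitely many zeros.

The construction can also replace the ISMC layer of \cite{ZF}. There, $u_0$ is a feedforward term plus the output of a nominal reset controller with one reset state and coefficient $\gamma_0\in(-1,1)$. With $u=u_0-\xi$, the state $\chi$ of the nominal tracking loop flows according to
\[
\dot\chi=A_\chi\chi+E_r(q_r-w)+B_c(d-\xi),
\]
where $q_r$ is the bounded feedforward residual. Assumption~4 of \cite{ZF} provides $P_0>0$ and $\lambda_0>0$ such that $V=\chi^\top P_0\chi$ does not increase at nominal resets and $2\chi^\top P_0A_\chi\chi\le-\lambda_0V$ on the flow set.

\begin{cor}
\label{cor:zf}
Let the plant be minimum phase, let that assumption hold, and let the nominal resets have no finite accumulation point. Use \eqref{eq:dob}--\eqref{eq:law} with $\tilde y=y-C\hat x$. Then the loop is exponentially ISS with linear gain in $(q_r,w,d)$. If $\tau=0$, $q_r\equiv0$, $w\equiv0$ and $d\in\E(K,\lambda)$, then $\chi\to0$.
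\end{cor}
\begin{proof}Both corollaries are proved in Appendix~\ref{app:cor}.\end{proof}

\section{Case Study: A Mass-Spring-Damper System}
\label{sec:case}
This section is analytical and uses no simulation.

\subsection{System Design}
The example of \cite{ZF} has the plant $1/(p^2+p+10)$, so $r=2$. Its base linear controller $C_0(p)=(2p+19)/(p+2)$ gives the Hurwitz polynomial $p^3+3p^2+14p+39$. With $L=0$, equations \eqref{eq:dob} and \eqref{eq:shat} become
\[
\varphi=-\frac{(p^2+p+10)\,e+u}{(p+1)^2},\qquad \hat f=\frac{p+1}{hp+1}\,\varphi,\qquad
\hat s(t)=\frac{\varphi(t)-e^{-\tau_t}\varphi(t-\tau_t)}{\tau_t}-z(t).
\]
We take $\lambda=1$ and $K=24$, so that $a=1/8$, $k=36864$ and $h=1/(16k)$.

\subsection{Verification of the Envelope Inequality}
The matched disturbance in \cite{ZF} is $d(t)=3\sin4t+2\cos10t$. If $g$ is a sinusoid of amplitude $g_0$ and frequency $\omega$, then $\int_{-\infty}^te^{-2(t-\theta)}g(\theta)^2d\theta$ lies between the two values $\frac{g_0^2}{4}\bigl(1\pm(1+\omega^2)^{-1/2}\bigr)$. The components of $\bar f$ have $g_0^2=9/17$ and $g_0^2=4/101$. By the triangle inequality, the square root of the integral in \eqref{eq:env} is at least $0.316-0.105=0.211$. Since $|d|\le5<24\cdot0.211$, we have $d\in\E(24,1)$.

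With $\tau=0$, $w\equiv0$ and $\nu\equiv0$, the controller therefore rejects every multiple of this disturbance exactly, from the position alone. By Lemma~\ref{lem:ex}, it also rejects every sinusoid with $\omega\le11.7$ and every measurable load with values in some interval $[d_0,16d_0]$, $d_0>0$. The nominal reset controller of \cite{ZF} has $A_R=-2$ and $\Pi=0$. By Theorem~\ref{thm:imp}, its bounded solutions reject no nonzero sinusoid exactly, under any reset law.

\section{Conclusion}
\label{sec:conc}
For single-input single-output minimum-phase plants, the families of bounded matched disturbances that finite-gain controllers can reject exactly are those that satisfy a common envelope inequality. A linear controller with one sign-reversing reset state rejects each such family. With any other reset coefficient, an internal model remains necessary.

The results have several limitations. Exactness requires reset intervals that become arbitrarily short, which cannot be avoided by Remark~\ref{rem:dwell}. For $r\ge2$ and $\tau=0$, only \eqref{eq:fg} is guaranteed under persistent noise or unmatched disturbances, so in practice $\tau$ should be chosen from \eqref{eq:est}. The parameters \eqref{eq:par} are conservative, and $|\xi|$ can be much larger than $|d|$. Optimal tuning, multivariable plants, and the families that can be rejected for nonminimum-phase plants are left open.

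\appendix
\subsection{Proof of Lemma \ref{lem:weak}}
\label{app:weak}
\begin{proof}
The $x_j$ are uniformly Lipschitz. Every subsequence therefore has a further subsequence along which $x_j\to x$ locally uniformly and $v_j\to v$ weakly-$*$. The limits are bounded and satisfy $\dot x=Ax+Bv$ and $Cx=0$ on $\R$. With $b(p)=C\operatorname{adj}(pI-A)B$, we obtain $b(\frac{d}{dt})v=\det(\frac{d}{dt}I-A)\,Cx=0$ in the sense of distributions. Since $b$ has no imaginary root and $v$ is bounded on $\R$, we get $v=0$. Observability then gives $x=0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ex}}
\label{app:ex}
\begin{proof}
(i) Both $\bar d$ and $\bar f$ are sums of sinusoids with the frequencies $\omega_i$ of $d$, so $\prod_{i=1}^N(\frac{d^2}{dt^2}+\omega_i^2)\bar f=0$. On the solutions of this equation, $\int_{t-1}^te^{-2\lambda(t-\theta)}\bar f^2d\theta$ is a positive definite quadratic form in $(\bar f(t),\dots,\bar f^{(2N-1)}(t))$. The form does not depend on $t$ and is continuous in $(\omega_i)\in[0,\Omega]^N$, so it is uniformly positive definite. Since $\bar d=\bar f+\bar f'$, inequality \eqref{eq:env} follows.

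For $N=1$, put $f_0=\bar f(t)$ and $f_1=\bar f'(t)$. Direct integration gives
\[
\int_{-\infty}^te^{-2\lambda(t-\theta)}\bar f^2d\theta=\frac{f_0^2}{4\lambda}+\frac{(f_1-\lambda f_0)^2}{4\lambda(\lambda^2+\omega^2)}.
\]
Now apply the Cauchy--Schwarz inequality to $\bar d(t)=(1+\lambda)f_0+(f_1-\lambda f_0)$.

(ii) Here $d_0\le\bar d\le bd_0$ and $\bar f\ge d_0$, so the integral in \eqref{eq:env} is at least $d_0^2/(2\lambda)$.

(iii) The limit signals are the translates of the periodic extension of $d$. Unless $d=0$, the integral in \eqref{eq:env} is continuous, positive and periodic in $t$, and hence bounded away from zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:imp}}
\label{app:imp}
\begin{proof}
Consider uniformly bounded closed-loop solutions, indexed by $j$ and defined on intervals that exhaust $\R$. Suppose that their outputs tend to zero locally uniformly and that their disturbances are uniformly bounded and tend weakly-$*$ to $\bar d$. By Lemma~\ref{lem:weak},
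\begin{equation}
\label{eq:ulim}
C_Rx_{r,j}\to-\bar d\quad\text{weakly-}*.
\end{equation}
Fix a bounded open interval $J$, and let $\ell_j$ be the length of the longest open subinterval of $J$ on which solution $j$ has no reset.

\textit{Step 1: The case $\ell_j\not\to0$.}
Along a subsequence, a fixed open interval $J'\subseteq J$ is free of resets. Along a further subsequence, $x_{r,j}$ converges uniformly on $J'$ to a solution of $\dot x_r=A_Rx_r$. By \eqref{eq:ulim}, $\bar d(t)=C_Re^{A_Rt}v$ on $J'$.

\textit{Step 2: The case $\ell_j\to0$.}
Let $q_1,q_2,\dots$ be the values of $(I-\Pi)x_{r,j}$ just after the successive resets in $J$. They are uniformly bounded, and $q_{m+1}=A_\rho q_m+O(\ell_j)$. On $\ker\Pi$, the matrix $A_\rho$ has no eigenvalue of modulus one. Iterating its stable part forward and its unstable part backward gives
\[
\|q_m\|\le c\,(\ell_j+\vartheta^{m_-}+\vartheta^{m_+}),
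\]
where $\vartheta<1$, and $m_-$ and $m_+$ count the resets in $J$ before and after the $m$th one. On any compact interval $J'\subset J$, both counts tend to infinity with $j$. Hence $(I-\Pi)x_{r,j}\to0$ uniformly on $J'$.

Since $\Pi A_\rho=\Pi$, the signal $\Pi x_{r,j}$ has no jumps, and its derivative on $J'$ is $A_\Pi\Pi x_{r,j}+o(1)$. A subsequence converges to a solution of $\dot x_r=A_\Pi x_r$. By \eqref{eq:ulim}, $\bar d(t)=C_Re^{A_\Pi t}v$ on $J'$.

\textit{Step 3: Conclusion.}
For (i), apply Steps 1 and 2 to the shifts of the given solution. If (ii) fails, there are solutions with the bound $M$ and $\|y_j\|_a\to0$. Shift each by a sufficiently large multiple of a period of $d$, and discard an initial segment. Steps 1 and 2 then apply with $\bar d(t)=\cos\omega t$. So $i\omega$ is an eigenvalue of $A_R$ or $A_\Pi$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nec}}
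\label{app:nec}
\begin{proof}
\textit{Step 1: The control is bounded by the filtered disturbance.}
Let $d$ be rejected exactly, take a solution with $w\equiv0$ and $\nu\equiv0$, and let $f=(p+1)^{-1}d$. The signal $x'=x-Bf$ satisfies
\[
\dot x'=Ax'+Bu+(A+I)Bf,\qquad e=-(Cx'+CBf).
\]
So $(x',u)$ is the closed-loop solution for zero matched disturbance, unmatched disturbance $(A+I)Bf$ and noise $CBf$. By \eqref{eq:fg},
\[
|u(t)|\le\beta(t)+c_1\sup_{0\le\theta\le t}e^{-\lambda(t-\theta)}|f(\theta)|,\qquad c_1=c\bigl(\|(A+I)B\|+|CB|\bigr).
\]

\textit{Step 2: Passage to a limit signal.}
Let $d(\cdot+T_j)\to\bar d$ weakly-$*$. Then $f(\cdot+T_j)\to\bar f$ boundedly and locally uniformly. By Lemma~\ref{lem:weak}, $u(\cdot+T_j)\to-\bar d$ weakly-$*$. Hence, for almost all $t$,
\[
|\bar d(t)|\le c_1m(t),\qquad m(t)=\sup_{\theta\le t}e^{-\lambda(t-\theta)}|\bar f(\theta)| .
\]

\textit{Step 3: From the supremum to the integral.}
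Fix $t$ and let $\psi(\theta)=e^{-\lambda(t-\theta)}\bar f(\theta)$ for $\theta\le t$. Then $\max|\psi|=m(t)$ and $\psi'=(\lambda-1)\psi+e^{-\lambda(t-\theta)}\bar d$. Since $e^{-\lambda(t-\theta)}m(\theta)\le m(t)$, we have $|\psi'|\le(1+c_1)m(t)$. Integrating $\psi^2$ to the left of a maximum point gives
\[
\int_{-\infty}^t\psi^2\,d\theta\ge\frac{m(t)^2}{3(1+c_1)}.
\]
So \eqref{eq:env} holds with $K^2=\max\{1,\,3c_1^2(1+c_1)\}$, which does not depend on $d$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:nmp}}
\label{app:nmp}
\begin{proof}
Let $\zeta$ be a zero with $\operatorname{Re}\zeta>0$. There are $x_\zeta\ne0$ and $u_\zeta$ with $Ax_\zeta+Bu_\zeta=\zeta x_\zeta$ and $Cx_\zeta=0$. Scale them so that $|u_\zeta|\le1/2$ and $g=\|\operatorname{Re}x_\zeta\|>0$. Choose $T$ so large that $q=e^{-T\operatorname{Re}\zeta}$ satisfies $q\le1/2$ and $2q\|x_\zeta\|\le g/4$. For $b_1,b_2,\ldots\in\{0,1\}$, set
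\[
d(t)=2+\sum_{j:\,jT\ge t}b_j\operatorname{Re}\bigl(u_\zeta e^{\zeta(t-jT)}\bigr),\qquad x(0)=\sum_jb_j\operatorname{Re}\bigl(x_\zeta e^{-\zeta jT}\bigr).
\]
Then $1\le d\le3$. On $[0,jT]$, the $j$th terms add $b_j\operatorname{Re}(x_\zeta e^{\zeta(t-jT)})$ to the state and nothing to the output. By causality and uniqueness, $u$ on $[0,jT]$ depends only on $b_1,\dots,b_{j-1}$. Therefore
\[
x(jT)=X_j+b_j\operatorname{Re}x_\zeta+R_j,
\]
where $X_j$ depends only on $b_1,\dots,b_{j-1}$ and $\|R_j\|\le g/4$. Choose the $b_j$ successively so that $\|X_j+b_j\operatorname{Re}x_\zeta\|\ge g/2$. Then $x\not\to0$. By Lemma~\ref{lem:weak}, either $(x,u)$ is unbounded or $y\not\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lyap}}
\label{app:lyap}
\begin{proof}
The error $\tilde x=x-\hat x$ satisfies $\dot{\tilde x}=(A-LC)\tilde x+Bd+w-L\nu$, and $\tilde y=C\tilde x+\nu$. Neither equation involves $u$. In particular,
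\begin{equation}
\label{eq:phi}
\varphi=(p+1)^{-r}d+\tilde\nu,
\end{equation}
where $\tilde\nu$ is the response of a fixed stable LTI system to $w$, $\nu$ and the initial state.

Order the closed-loop state in three blocks. The first consists of $\tilde x$ and the filter states in \eqref{eq:dob}. The second is $\xi$. The third consists of $z$, $x$ and the state of $C_0$. In these coordinates $\mathcal A$ is block lower triangular with Hurwitz diagonal blocks. A suitably weighted sum $V$ of quadratic Lyapunov functions of the three blocks therefore decreases strictly along unforced flows. It depends on $\xi$ only through a positive multiple of $\xi^2$, so it does not increase at resets.

For some $\lambda'\in(0,1]$ we obtain $\frac{d}{dt}\sqrt V\le-2\lambda'\sqrt V+c(|d|+\|w\|+|\nu|)$ during flows. Integration gives \eqref{eq:fg} with rate $\lambda'$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}
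\label{app:key}
\begin{proof}
Here $c$ denotes constants that depend only on $K$ and $\lambda$. Resets do not increase $|\xi|$, so $\|\xi\|_a\le(k/a)(\|d\|_a+\epsilon)$. Hence $\hat f$, $\xi$ and the flow derivatives of $s$, $F$ and $\xi$ all have $\|\cdot\|_a\le c(\|d\|_a+\epsilon)$.

Fix any $\eta_0>c(\epsilon+\tau\|d\|_a)$, with $c$ large enough. Then for all large $t$:
\begin{itemize}
\item $|\hat s-s|$, $|\hat f-F|$, $\tau|\hat f|$ and $\tau|\xi|$ are at most $\eta_0$;
\item $s$, $F$ and $\xi$ vary by at most $\eta_0$ on each dwell interval $(t_j,t_j+\tau_{t_j})$.
\end{itemize}
It suffices to prove that $\|s\|_a\le c\eta_0$.

\textit{Step 1: Consequences of the reset law.}
Let $t$ be large and not a reset instant. By \eqref{eq:law}, either $\xi(t)\hat s(t)>0$, or $t$ lies in a dwell interval that starts with $\xi(t_j^+)\hat s(t_j)\ge0$. If $|s(t)|>2\eta_0$, the value of $\hat s$ that occurs here has the sign of $s(t)$. This has two consequences.
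\begin{enumerate}[label=(\alph*)]
\item If $\xi(t)s(t)<0$, then $\min\{|\xi(t)|,|s(t)|\}\le2\eta_0$. Indeed, if $|s(t)|>2\eta_0$, then $t$ lies in a dwell interval on whose closure $\xi$ has a zero.
\item If $|F(t)|>|F(t)-s(t)|+2\eta_0$, then $\xi(t)F(t)>0$. Indeed, $s(t)$ has the sign of $F(t)$ and $|s(t)|>2\eta_0$, which settles the case $\xi(t)\hat s(t)>0$. In a dwell interval, $\xi$ starts at zero or with that sign, and $\hat f$ has that sign throughout.
\end{enumerate}
With $\sgn0=0$, they give
\begin{equation}
\label{eq:signs}
\xi s\ge|\xi||s|-4\eta_0(|\xi|+|s|),\qquad F\sgn\xi\ge|F|-2|F-s|-4\eta_0 .
\end{equation}

Define the amplitude $\alpha=e^{b}|\xi|$, where $b\equiv0$ if $\gamma=-1$. Otherwise $b$ jumps to $\ln(1/|\gamma|)$ at each reset, decreases linearly to zero in time $\tau$, and is zero elsewhere. Then $\alpha$ is Lipschitz. By \eqref{eq:gamma}, $0\le b\le\lambda\tau/8$ and $\dot b\ge-\lambda/8$. Almost everywhere,
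\[
\dot\alpha=(\dot b-a)\alpha+ke^b\hat f\sgn\xi .
\]
For large $t$, the quantities $\alpha-|\xi|$, $|e^b\hat f-F|$ and $|e^{2b}\hat f-F|$ are at most $c\eta_0$. With \eqref{eq:signs} and a suitable $\eta=c\eta_0$, we obtain
\begin{align}
|\xi|\le\alpha,\qquad \xi s&\ge\alpha|s|-\eta(\alpha+|s|),\label{eq:S1}\\
\alpha\dot\alpha&\ge-\tfrac\lambda4\alpha^2+k\xi F-\eta\alpha,\label{eq:S2}\\
\dot\alpha&\ge-\tfrac\lambda4\alpha+k\bigl(|F|-2|F-s|\bigr)-\eta.\label{eq:S3}
\end{align}

\textit{Step 2: Passage to the whole time axis.}
Choose $T_j\to\infty$ with $|s(T_j)|\to\|s\|_a$, and shift all signals by $T_j$. Along a subsequence, $d$, $\xi$ and $\dot\alpha$ converge weakly-$*$, and $f,F,z,s,\alpha$ converge locally uniformly. From now on these letters denote the limits.

The limits are bounded on $\R$. They satisfy \eqref{eq:S1}--\eqref{eq:S3}, because these inequalities are linear in $\xi$ and $\dot\alpha$. They also satisfy $\dot f=-f+d$, $\dot z=-z+\xi$, $s=f-z$ and $F=G^{r-1}f$, where $G$ is convolution with $h^{-1}e^{-t/h}$, $t\ge0$. The pair $(d,f)$ satisfies \eqref{eq:env}. We must show that $|s(0)|\le c\eta$.

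Fix $t\in\R$. In the rest of this proof,
\[
\langle g_1,g_2\rangle=\int_{-\infty}^te^{-\lambda(t-\theta)}g_1g_2\,d\theta,\qquad \|g\|^2=\langle g,g\rangle .
\]
For bounded Lipschitz $g$, integration by parts gives
\begin{equation}
\label{eq:ibp}
2\langle g,\dot g\rangle=g(t)^2-\lambda\|g\|^2 .
\end{equation}
Let $\kappa=K/\sqrt\lambda$. By \eqref{eq:env} and Fubini's theorem, $\|d\|\le\kappa\|f\|$. By \eqref{eq:ibp}, $\|d\|^2=\|\dot f\|^2+f(t)^2+(1-\lambda)\|f\|^2$. Hence
\begin{equation}
\label{eq:fb}
\|\dot f\|\le\kappa\|f\|,\qquad |f(t)|\le\kappa\|f\| .
\end{equation}
A delay of length $\theta$ has norm at most $e^{\lambda\theta/2}$, so $G$ has norm at most $(1-h/2)^{-1}$. Since $rh\le1$, the powers $G,\dots,G^{r-1}$ have norm at most $2$. The error $E=F-f$ equals $-h\sum_{i=1}^{r-1}G^i\dot f$. By \eqref{eq:par},
\begin{equation}
\label{eq:Eb}
\|E\|\le2rh\kappa\|f\|=\frac{K\sqrt\lambda}{4k}\|f\|\le\frac{\|f\|}{256}.
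\end{equation}

\textit{Step 3: The present amplitude dominates the past of $\alpha$ and $z$.}
Integrate \eqref{eq:S2} with the weight, and use \eqref{eq:ibp} and $F=z+s+E$:
\[
\alpha(t)^2\ge\tfrac\lambda2\|\alpha\|^2+2k\langle\xi,z\rangle+2k\langle\xi,s\rangle+2k\langle\xi,E\rangle-c\eta\|\alpha\| .
\]
Since $\xi=\dot z+z$, identity \eqref{eq:ibp} gives $2\langle\xi,z\rangle\ge\|z\|^2$. By \eqref{eq:S1}, $\langle\xi,s\rangle\ge-c\eta(\|\alpha\|+\|z\|+\|f\|)$. By \eqref{eq:Eb},
\[
2k|\langle\xi,E\rangle|\le\tfrac12K\sqrt\lambda\,\|\alpha\|\|f\|\le\tfrac\lambda4\|\alpha\|^2+\tfrac14K^2\|f\|^2 .
\]
Define $Y\ge0$ by $Y^2=\frac\lambda4\|\alpha\|^2+k\|z\|^2$. Then $Y^2\le\alpha(t)^2+\frac14K^2\|f\|^2+c\eta(Y+\|f\|)$, and so
\begin{equation}
\label{eq:Y}
Y\le\alpha(t)+K\|f\|+c\eta .
\end{equation}

\textit{Step 4: The amplitude dominates the disturbance.}
Since $F-s=z+E$, inequality \eqref{eq:S3} gives
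\[
\dot\alpha+\tfrac\lambda4\alpha\ge k\bigl(|f|-2|z|-3|E|\bigr)-\eta .
\]
Take the inner product with $|f|$. By integration by parts and \eqref{eq:fb}, the left side becomes
\[
\alpha(t)|f(t)|-\tfrac{3\lambda}4\langle\alpha,|f|\rangle-\bigl\langle\alpha,\tfrac{d}{dt}|f|\bigr\rangle\le\kappa\|f\|\bigl(\alpha(t)+\|\alpha\|\bigr).
\]
By \eqref{eq:Eb}, the right side is at least $k\|f\|\bigl(\frac78\|f\|-2\|z\|-c\eta\bigr)$. Divide by $\sqrt k\,\|f\|$, and use $\sqrt k\ge8K$ and $\kappa/\sqrt k=\sqrt\lambda/8$. This gives
\[
7K\|f\|\le2\sqrt k\,\|z\|+\tfrac{\sqrt\lambda}8\bigl(\alpha(t)+\|\alpha\|\bigr)+c\eta\le\tfrac94Y+\tfrac18\alpha(t)+c\eta,
\]
which also holds trivially if $\|f\|=0$. Inserting \eqref{eq:Y} yields $\alpha(t)\ge2K\|f\|-c\eta$. The time $t$ was arbitrary, and \eqref{eq:env} gives $|d(t)|\le K\|f\|$ for almost all $t$. Therefore
\begin{equation}
\label{eq:dom}
\alpha\ge2|d|-c\eta\quad\text{almost everywhere on }\R .
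\end{equation}

\textit{Step 5: Conclusion.}
Where $|s|>2\eta$, inequalities \eqref{eq:S1} and \eqref{eq:dom} give $\xi\sgn s\ge\alpha/2-\eta\ge|d|-c\eta$. Since $\dot s=-s+d-\xi$, we get $\frac{d}{dt}|s|\le-|s|+c\eta$ there. If $|s(0)|$ exceeded $\max\{2,c\}\eta$, then $|s|$ would grow without bound backward in time. As $s$ is bounded on $\R$, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:suf}}
\label{app:suf}
\begin{proof}
Finite gain is Lemma~\ref{lem:lyap}.

\textit{Step 1: Accuracy of $\hat s$ and $\hat f$.}
Write \eqref{eq:shat} as $\hat s=Q\varphi-z$. For $\varphi_0=(p+1)^{-r}d$ we have $(e^t\varphi_0)^{(r-1)}=e^tf$. Hence, for $t\ge r$, the value $Q\varphi_0(t)$ is the mean of $e^{-\theta}f(t-\theta)$, where $\theta=\theta_1+\dots+\theta_{r-1}$ and each $\theta_i$ ranges over $[0,\tau_t]$. Also, $|f(t)-e^{-\theta}f(t-\theta)|\le\theta\esssup_{[t-\theta,t]}|d|$. By \eqref{eq:phi},
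\begin{equation}
\label{eq:acc}
|\hat s(t)-s(t)|\le r\tau_t\esssup_{[t-r,t]}|d|+(2/\tau_t)^{r-1}\sup_{[t-r,t]}|\tilde\nu| .
\end{equation}
Moreover, $\|\hat f-F\|_a\le c\|\tilde\nu\|_a$ and $\|\tilde\nu\|_a\le c(\|w\|_a+\|\nu\|_a)$.

The filter of Remark~\ref{rem:quad} has peak gain at most $(2/\tau)^{r-1}$, and $\|(\tau p+1)^{1-r}f-f\|_a\le r\tau\|\dot f\|_a\le2r\tau\|d\|_a$. It therefore gives the same asymptotic bound as \eqref{eq:acc}, up to a factor $2$.

\textit{Step 2: Proof of (i) and (ii).}
In case (i), $\tilde\nu$ decays exponentially and $\tau_t=1/(1+t)$. So $\hat s-s\to0$ and $\hat f-F\to0$, and Lemma~\ref{lem:key} gives $s\to0$.

In case (ii), apply Lemma~\ref{lem:key} to $d_1$. Replacing $d$ by $d_1$ changes $f$, $F$ and $s$ asymptotically by at most $\|d_2\|_a$. By Step 1, $\epsilon$ is bounded by the right side of \eqref{eq:est}, and then so is $\|s\|_a$.

Let $X$ collect $x$ and the state of $C_0$. Apart from terms in $w$ and $\nu$, it obeys $\dot X=A_0X+B_0(d-\xi)$ with $A_0$ Hurwitz. Since $d-\xi=\dot s+s$, the signal $X-B_0s$ obeys the same equation with $B_0(d-\xi)$ replaced by $(A_0+I)B_0s$. Thus $\|x\|_a\le c(\|s\|_a+\|w\|_a+\|\nu\|_a)$, which completes both cases.

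\textit{Step 3: Proof of (iii).}
The strict inequality in Lemma~\ref{lem:lyap} survives small changes of the plant, so finite gain persists. Let $W$ be the transfer function of the perturbed plant, let $S=1/(1+WC_0)$, and let $M_L(p)=1-C(pI-A+LC)^{-1}L$. Up to exponentially decaying terms,
\[
y=WS(d-\xi),\qquad u+d=S(d-\xi),\qquad \tilde y=M_Ly-N_Lu .
\]
Therefore, up to such terms,
\[
\varphi=(p+1)^{-r}\bigl[d+\Delta(p)(d-\xi)\bigr],\qquad \Delta=HM_L\,(p+1)^rWS-S .
\]
The relative degree of $W$ is $r$. Hence $(p+1)^rWS$ and $S$ are proper, with stable realizations that depend continuously on the plant matrices. For the nominal plant, $M_LW=N_L$ and $\Delta=0$. So the peak gain $g_\Delta$ of $\Delta$ tends to zero with the perturbation.

Apply Step 1 to the bounded signal $d+\Delta(d-\xi)$, whose filtered version is $f+\Delta s+o(1)$. The hypotheses of Lemma~\ref{lem:key} then hold with $\epsilon=g_\Delta\|s\|_a$. Thus $\|s\|_a\le c_0g_\Delta\|s\|_a$, and $s\to0$ whenever $c_0g_\Delta<1$. As in Step 2, $x\to0$.
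\end{proof}

\subsection{Proof of Corollaries \ref{cor:track} and \ref{cor:zf}}
\label{app:cor}
\begin{proof}[Proof of Corollary \ref{cor:track}]
The plant has no imaginary zero. So there are sums of sinusoids $x_*$ and $u_*$, with the frequencies of $y_{\rm ref}$, such that $\dot x_*=Ax_*+Bu_*$ and $Cx_*=y_{\rm ref}$. The difference $x-x_*$ obeys \eqref{eq:plant} with the matched disturbance $d-u_*$. Now use Lemma~\ref{lem:ex}(i) and Theorem~\ref{thm:suf}(i).

For the last claim, let $\dot u=-bu+u'$, where $b>0$ and $-b$ is not a zero of the plant. The system with input $u'$ and state $(x-x_*,\,u+d-u_*)$ is minimal and minimum phase. Its matched disturbance $(\frac{d}{dt}+b)(d-u_*)$ has the same frequencies. Theorem~\ref{thm:suf}(i), applied to this system, gives $x-x_*\to0$ and $u-(u_*-d)\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:zf}]
By \eqref{eq:phi}, the signals $\xi$, $z$ and $s$ do not depend on $u_0$. The bounds on them and on the observer error in Lemma~\ref{lem:lyap} and Theorem~\ref{thm:suf}(i) therefore still hold. During flows,
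\[
\dot V\le-\lambda_0V+2\chi^\top P_0\bigl(E_r(q_r-w)+B_c(d-\xi)\bigr),
\]
and $V$ does not increase at resets. This gives exponential ISS with linear gain.

Now let $q_r\equiv0$ and $w\equiv0$, and put $\psi=2\chi^\top P_0B_c$. Then
\[
V(t)\le e^{-\lambda_0t}V(0)+\int_0^te^{-\lambda_0(t-\theta)}\psi\,(\dot s+s)\,d\theta .
\]
Both $\chi$ and its flow derivative are bounded. A nominal reset from the value $q$ makes a jump of size $(1-\gamma_0)|q|$ and lowers the modulus of the reset state by $(1-|\gamma_0|)|q|$. Hence the jumps in any unit interval have a uniformly bounded sum, and $\psi$ has uniformly bounded variation on unit intervals. Since $s\to0$, integration by parts shows that the integral tends to zero. Thus $\chi\to0$.
\end{proof}

\end{document}
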